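# Hierarchical Agglomerative Graph Clustering in Few Parallel Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhulipala, Eisenstat, Łącki, Mirrokni and Shi gave nearly-linear time sequential algorithms for hierarchical agglomerative clustering (HAC) on sparse graphs, and asked about the parallel complexity of the problem. We give one parallel framework for $\epsilon$-close HAC under complete-, WPGMA- and average-linkage. For polynomially bounded weights it uses nearly-linear work and polylogarithmic depth. For complete- and WPGMA-linkage on graphs with missing edges, we know of no earlier polylogarithmic-depth algorithm with any constant approximation factor. For average-linkage it takes $O(\log^2 n)$ massively parallel rounds with strongly sublinear memory, improving on $O(\log^3 n)$. We also show that without a bound on the weights, $\epsilon$-close HAC is P-hard for the first two measures and CC-hard for the third.

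## 1 Introduction

HAC starts from singleton clusters and repeatedly merges the most similar pair, as judged by a *linkage measure*. On large datasets the similarities are given as a sparse weighted graph. Dhulipala et al. [4] showed that complete- and WPGMA-linkage can then be computed exactly, and average-linkage approximately, in $\tilde O(m)$ time.

Their algorithms merge one pair at a time. The first open question in [4] asks for the parallel complexity of these problems. For average-linkage, the ParHAC algorithm [5] later gave an approximation in $O(\log^4 n)$ depth, and its authors asked whether its round complexity can be reduced.

ParHAC relies on a stability property: absorbing a small cluster barely changes the similarities of a large one. The other two measures lack this property. Under complete-linkage, absorbing one vertex can ruin every heavy edge of an arbitrarily large cluster. Their standard parallel treatment, merging a matching in each round, needs $n-1$ rounds on a star.

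This paper handles all three measures with one procedure.

### 1.1 Our Contributions

Let $W$ be the ratio of the largest to the smallest edge weight. An algorithm is *$\epsilon$-close* if every merge has at least $1-\epsilon$ times the largest current similarity. We count *steps*, each consisting of $O(1)$ sorts and prefix computations on $O(m)$ records. Our algorithms are always correct, and their step bounds hold with high probability.

**Complete-linkage and WPGMA-linkage.**

> **Theorem 1.** For $0<\epsilon<1$, $\epsilon$-close complete-linkage and WPGMA-linkage HAC can be computed in $O(\epsilon^{-1}\log^2 n\,\log(2W))$ steps.

**Average-linkage.**

> **Theorem 2.** For $0<\epsilon<1$, $\epsilon$-close average-linkage HAC can be computed in $O(\epsilon^{-2}\log n\,\log(nW))$ steps.

For constant $\epsilon$ and $W=n^{O(1)}$, the work is $\tilde O(m)$ and we obtain the following bounds. MPC denotes the massively parallel model with $n^\delta$ memory per machine and $O(m)$ memory in total.

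| Measure | Previous depth | New depth | Previous MPC rounds | New MPC rounds |
|---|---|---|---|---|
| Complete, WPGMA | polynomial | $O(\log^4 n)$ | polynomial | $O(\log^3 n)$ |
| Average | $O(\log^4 n)$ [5] | $O(\log^3 n)$ | $O(\log^3 n)$, by simulating [5] | $O(\log^2 n)$ |

**Hardness.** The dependence on $W$ cannot be removed, under standard assumptions.

> **Theorem 3.** Fix $\epsilon<1/11$ and allow weights with polynomially many bits. Computing an $\epsilon$-close dendrogram is P-hard for complete- and WPGMA-linkage, and CC-hard for average-linkage.

Here CC is the class of problems reducible to comparator circuits, which is believed not to lie in NC.

Our round bounds are not shown to be optimal. The number of merges reveals the number of connected components, so $\Omega(\log n)$ MPC rounds are necessary under the one-cycle versus two-cycles conjecture. This leaves a gap of $\log n$ for average-linkage and $\log^2 n$ for the other measures. We also do not settle the sequential complexity of exact average-linkage, the other main theoretical question of [4].

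### 1.2 Related Work

The closest work is ParHAC [5]. We take three ideas from it: processing similarities in geometric layers, coloring clusters red and blue, and, for average-linkage, capping the growth of a red cluster at a factor $1+O(\epsilon)$. ParHAC clears a layer with two nested loops of logarithmic length. We sample proposals in proportion to the *excess* of an edge over a threshold, and show that one loop suffices. Random proposals go back to the matching algorithm of Israeli and Itai [11].

Exact HAC is unlikely to parallelize. It is CC-hard for complete-linkage [10] and P-complete for average-linkage [5], and the latter remains CC-hard on trees [1]. Theorem 3 concerns approximate solutions, for which the reduction must control every permitted merge order.

TeraHAC [6] is a practical distributed algorithm for approximate average-linkage. We know of no polylogarithmic worst-case bound on its rounds. Bateni et al. [2] give parallel algorithms for centroid and Ward's linkage on low-dimensional point sets.

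### 1.3 Preliminaries

The input is an undirected graph with positive edge weights and no isolated vertices. "With high probability" means with probability at least $1-n^{-c}$ for any chosen constant $c$. As in [4], arithmetic on weights is exact and has unit cost. A number occupies one word, and drawing a uniform number in $[0,1]$ has unit cost.

A *step* consists of $O(1)$ sorts and segmented prefix computations on $O(m)$ records, together with constant work per record. We use two known facts.

- A step takes $O(m\log n)$ work and $O(\log n)$ depth on a PRAM [3]. It takes $O(1)$ MPC rounds for every constant $\delta>0$ [9].
- Give the vertices of a graph on at most $n$ vertices independent uniform priorities. Repeatedly select all local minima and delete them and their neighbors. This computes the greedy independent set for the priority order, and ends after $O(\log n)$ iterations with high probability [8]. Each iteration is one step.

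## 2 Graph-Based HAC

HAC maintains a graph whose vertices are the current clusters. We write $\mathcal W(A,B)$ for the similarity on the edge $AB$, and $\mathcal W_{\max}$ for the largest current similarity. A merge contracts an edge, and the process ends when no edge remains. A parallel algorithm must output an ordered list of merges that is $\epsilon$-close when executed one at a time.

**Linkage Measures.** We use the definitions of [4].

For *complete-* and *WPGMA-linkage*, missing edges are undefined. Suppose $X$ and $Y$ merge. A cluster adjacent to only one of them keeps its similarity. If a cluster is adjacent to both, its two edges *collide*. Their similarities $a,b$ are replaced by $\min(a,b)$ for complete-linkage, and by $(a+b)/2$ for WPGMA-linkage.

For *average-linkage*, $\mathcal W(A,B)$ is the total weight of input edges between $A$ and $B$, divided by $|A||B|$. Missing edges count as zero.

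Under all three measures, no merge increases $\mathcal W_{\max}$. The similarity on an edge is always at least the smallest input weight $w_{\min}$ for the first two measures, and at least $w_{\min}/n^2$ for average-linkage.

## 3 Algorithmic Framework

**Overview.** Each round contracts disjoint stars. A cluster proposes to one neighbor, and is accepted unless the clusters already accepted there *block* it.

A rejection is also evidence of progress. If a proposal along an edge is likely to be blocked, then that edge is likely to be blocked even when no proposal is sent along it. We choose the blocking rule so that a blocked edge loses part of its contribution to a potential. A single random proposal therefore accounts for all the edges from which it was sampled.

### 3.1 Algorithms

**Layers.** Put $\eta=\epsilon/3$. A *layer* starts by setting
$$U=\mathcal W_{\max},\qquad \theta=(1-2\eta)U.$$
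It executes rounds until no edge has similarity above $(1-\eta)U$. Layers are repeated until no edge remains.

Within a layer, the *excess* of an edge is
$$x(A,B)=\max\{0,\mathcal W(A,B)-\theta\}.$$
Non-edges have excess zero. Let $d(A)=\sum_B x(A,B)$.

**Orders and blocking.** Each measure supplies a total order $\prec$ on the clusters, with ties broken by identifier. It also supplies a rule saying when a set $S$ of clusters *blocks $A$ at $B$*.

| Measure | $\prec$ increases with | $S$ blocks $A$ at $B$ when |
|---|---|---|
| Complete, WPGMA | $d(A)$ | $S$ contains a neighbor of $A$ |
| Average | $\lvert A\rvert$ | $\sum_{C\in S}\lvert C\rvert\ge\eta\lvert B\rvert$ |

In the first rule every edge counts, including those of excess zero. Both rules are monotone: a superset of a blocking set also blocks. Define
$$\operatorname{out}(A)=\sum_{B\succ A}x(A,B).$$

**Algorithm 1: one round.** Lines 1–3 use the graph as it stands at the start of the round.

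1. Every cluster independently draws a fair color, red or blue, and a uniform priority. If $\operatorname{out}(A)>0$, then $A$ also independently draws a *target* $B\succ A$ with probability $x(A,B)/\operatorname{out}(A)$.
2. Every blue cluster with a red target *proposes* to it.
3. Every red $B$ starts with $S_B=\emptyset$ and scans its proposers in priority order. It *accepts* $A$, adding it to $S_B$, unless the current $S_B$ blocks $A$ at $B$.
4. Every accepted cluster is merged into its target. These merges are listed in priority order.

### 3.2 Analysis

Call an edge $AB$ with $A\prec B$ *blocked* if $B$ is red and the final set $S_B$ blocks $A$ at $B$. This is defined whether or not $A$ proposed to $B$. Let $\operatorname{blk}(A)$ be the total excess of the blocked edges $AB$ with $B\succ A$. Let $\operatorname{acc}(A)$ be the indicator that $A$ is accepted.

**Lemma 3.1.** *For every cluster $A$,*
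$$\mathbb E\big[\operatorname{acc}(A)\operatorname{out}(A)+\operatorname{blk}(A)\big]\ \ge\ \tfrac14\operatorname{out}(A).$$

*Proof.* Assume $\operatorname{out}(A)>0$ and fix a neighbor $B\succ A$. Run the scan of Line 3 on the blue clusters other than $A$ whose target is $B$. Let $S'$ be the resulting set, let $F_B$ be the event that $S'$ blocks $A$ at $B$, and put $q_B=\Pr[F_B]$. This event depends only on the draws of clusters other than $A$ and $B$.

Suppose $F_B$ fails, $A$ is blue, $B$ is red, and $A$ targets $B$. The real scan agrees with the auxiliary scan until it reaches $A$. At that moment its accepted set is a subset of $S'$, so by monotonicity $A$ is accepted. These events are disjoint for different $B$, and hence
$$\mathbb E[\operatorname{acc}(A)]\operatorname{out}(A)\ge \tfrac14\sum_{B\succ A}(1-q_B)\,x(A,B).$$

Suppose instead that $F_B$ holds and both $A$ and $B$ are red. Then $A$ does not propose, so $S_B=S'$ and the edge $AB$ is blocked. Hence
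$$\mathbb E[\operatorname{blk}(A)]\ge \tfrac14\sum_{B\succ A}q_B\,x(A,B).$$
Adding the two inequalities proves the lemma. ∎

**Lemma 3.2.** *Let $P\ge0$ be a function of the current graph, and let $P_0>0$. Suppose that*

1. *$P\le 3mP_0$ at the start of a layer,*
2. *$P\ge P_0$ while the layer is unfinished, and*
3. *from any state within the layer, a round gives $\mathbb E[P']\le(1-\gamma)P$.*

*Then the layer ends within $O(\gamma^{-1}\log n)$ rounds with high probability.*

*Proof.* Set $P$ to zero once the layer ends. After $t$ rounds, $\mathbb E[P]\le 3mP_0e^{-\gamma t}$. By Markov's inequality, the layer is unfinished with probability at most $3me^{-\gamma t}$. ∎

Each layer reduces $\mathcal W_{\max}$ by a factor of $1-\eta$. By Section 2, there are $O(\epsilon^{-1}\log(2W))$ layers for complete- and WPGMA-linkage, and $O(\epsilon^{-1}\log(nW))$ for average-linkage. Each layer also performs a merge, so there are fewer than $n$ of them, and we may take a union bound over layers.

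The following implementation lemma is proved in Appendix A.1.

**Lemma 3.3.** *A round takes $O(1)$ steps for average-linkage. It takes $O(\log n)$ steps with high probability for complete- and WPGMA-linkage.*

## 4 Complete-Linkage and WPGMA-Linkage

**Overview.** Neither the number of clusters nor the total excess has to drop quickly. In a graph with few short cycles, many merges may cause almost no collisions. In a star whose leaves are joined by light edges, only one leaf is accepted, but every other heavy edge collides. The potential
$$\Psi=\sum_A\sqrt{d(A)}$$
registers both kinds of progress. Throughout this section, sums omit clusters with $d(A)=0$.

**Lemma 4.1.** *Every merge is $\epsilon$-close.*

*Proof.* Suppose $B$ accepts $A$. Since $A$ is blue, it takes part in no earlier merge of the round. The earlier merges involving $B$ absorb clusters that are not adjacent to $A$, so they cause no collision on the edge $AB$. Merges in other stars involve neither endpoint. The edge therefore retains its similarity, which exceeds $\theta\ge(1-\epsilon)U$. Meanwhile $\mathcal W_{\max}\le U$. ∎

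**Lemma 4.2.** *A round gives $\mathbb E[\Psi']\le(1-\frac1{48})\Psi$.*

*Proof.* When two edges collide, the new similarity is at most their mean. Excess is a nondecreasing convex function of similarity, so the new excess is at most half the sum of the two old ones.

Follow each edge $e$ from the start of the round through the merges. Put $c_e=0$ if it is contracted, and otherwise put $c_e=2^{-k}$, where $k$ is the number of collisions it undergoes. By induction on the merges, a final edge has excess at most $\sum_e c_e\,x(e)$, summed over the old edges combined into it.

Define $\tilde d(A)=\sum_{e\ni A}c_e\,x(e)\le d(A)$. Every new cluster $X$ then satisfies
$$d'(X)\le\sum_{A\subseteq X}\tilde d(A).\tag{1}$$
We bound $\Psi-\Psi'$ in two ways.

*Accepted clusters.* Every $A\in S_B$ has $d(A)\le d(B)$. By concavity,
$$\sqrt{d(B)+\sum_{A\in S_B}d(A)}\le\sqrt{d(B)}+\sum_{A\in S_B}\frac{d(A)}{2\sqrt{d(B)}}\le\sqrt{d(B)}+\frac12\sum_{A\in S_B}\sqrt{d(A)}.$$
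Combining this with (1) and $\operatorname{out}(A)\le d(A)$ gives
$$\Psi-\Psi'\ge\frac12\sum_A\frac{\operatorname{acc}(A)\operatorname{out}(A)}{\sqrt{d(A)}}.\tag{2}$$

*Blocked edges.* Let $AB$ be blocked, with $A\prec B$. Then $S_B$ contains a neighbor $C$ of $A$. Since $S_B$ is an independent set, $A\notin S_B$. The distinct edges $AB$ and $AC$ thus end up in the same final edge, and so $c_{AB}\le1/2$. It follows that $d(A)-\tilde d(A)\ge\operatorname{blk}(A)/2$.

By (1) and subadditivity of the square root, $\Psi'\le\sum_A\sqrt{\tilde d(A)}$. Concavity now gives
$$\Psi-\Psi'\ge\sum_A\frac{d(A)-\tilde d(A)}{2\sqrt{d(A)}}\ge\frac14\sum_A\frac{\operatorname{blk}(A)}{\sqrt{d(A)}}.\tag{3}$$

Add one third of (2) to two thirds of (3), and apply Lemma 3.1:
$$\mathbb E[\Psi-\Psi']\ge\frac1{24}\sum_A\frac{\operatorname{out}(A)}{\sqrt{d(A)}}.$$
Finally, because $\prec$ orders the clusters by $d$,
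$$\Psi=\sum_{A\prec B}x(A,B)\left(\frac1{\sqrt{d(A)}}+\frac1{\sqrt{d(B)}}\right)\le2\sum_A\frac{\operatorname{out}(A)}{\sqrt{d(A)}}.$$
The last two inequalities prove the lemma. ∎

*Proof of Theorem 1.* Correctness is Lemma 4.1. Every excess is at most $2\eta U$, so $\Psi\le2m\sqrt{2\eta U}\le3m\sqrt{\eta U}$. An unfinished layer has an edge of excess above $\eta U$, and hence $\Psi\ge\sqrt{\eta U}$. By Lemmas 3.2 and 4.2, each layer has $O(\log n)$ rounds. Each round takes $O(\log n)$ steps, and there are $O(\epsilon^{-1}\log(2W))$ layers. ∎

## 5 Average Linkage

**Overview.** Here the potential is the total excess,
$$\Phi=\sum_{A\prec B}x(A,B)=\sum_A\operatorname{out}(A).$$
When a cluster becomes a smaller fraction of a new cluster, the contributions of all its edges shrink. This happens both when it is absorbed and when it fills its capacity. One potential thus measures both matching and growth, which removes the need for nested loops.

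**Lemma 5.1.** *Every merge is $\epsilon$-close.*

*Proof.* When $A$ is merged into its target $B$, the cluster containing $B$ has size less than $(1+\eta)|B|$, and $A$ is unchanged. The total weight between them has not decreased. Their similarity is therefore at least
$$\frac{\theta}{1+\eta}\ge(1-3\eta)U=(1-\epsilon)U\ge(1-\epsilon)\mathcal W_{\max}.\qquad∎$$

**Lemma 5.2.** *A round gives $\mathbb E[\Phi']\le(1-\eta/11)\Phi$.*

*Proof.* For an old cluster $A$ inside a new cluster $X$, put $\rho_A=|A|/|X|$. For distinct new clusters $X$ and $Y$,
$$\mathcal W(X,Y)=\sum_{A\subseteq X,\ B\subseteq Y}\rho_A\rho_B\,\mathcal W(A,B).$$
The coefficients sum to one, and non-edges contribute similarity zero. By Jensen's inequality,
$$\Phi'\le\sum_{A\prec B}\rho_A\rho_B\,x(A,B).\tag{4}$$

If $A$ is accepted, its target is at least as large, so $\rho_A\le1/2\le1/(1+\eta)$. If $AB$ is blocked, then $B$ has absorbed total size at least $\eta|B|$, so $\rho_B\le1/(1+\eta)$. Therefore (4) gives
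$$\Phi-\Phi'\ge\frac{\eta}{1+\eta}\sum_A\max\{\operatorname{acc}(A)\operatorname{out}(A),\ \operatorname{blk}(A)\}.$$
The maximum of two numbers is at least half their sum. By Lemma 3.1 and $\eta<1/3$,
$$\mathbb E[\Phi-\Phi']\ge\frac{\eta}{8(1+\eta)}\Phi\ge\frac{\eta}{11}\Phi.\qquad∎$$

*Proof of Theorem 2.* Correctness is Lemma 5.1. Initially $\Phi\le2m\eta U$, and $\Phi\ge\eta U$ while the layer is unfinished. By Lemmas 3.2 and 5.2, each layer has $O(\epsilon^{-1}\log n)$ rounds. Each round takes $O(1)$ steps, and there are $O(\epsilon^{-1}\log(nW))$ layers. ∎

## 6 Conclusion

With polynomially bounded weights, approximate complete-, WPGMA- and average-linkage on graphs all admit nearly-linear work and polylogarithmic depth. With unrestricted weights, none of them does unless P or CC has fast randomized parallel algorithms.

The main remaining question is whether average-linkage can be solved in $o(\log^2 n)$ MPC rounds. For the other two measures, it is open whether the independent-set computations of successive rounds can be overlapped, which would match Theorem 2.

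## A Deferred Proofs

### A.1 Implementing a Round

*Proof of Lemma 3.3.* Store each edge once per endpoint. Sorting and prefix computations give $\mathcal W_{\max}$, the excesses, $d$ and $\operatorname{out}$. They also sample the targets and deliver each cluster's draws to its edges. This takes $O(1)$ steps.

*Acceptance.* For average-linkage, a proposer to $B$ is accepted exactly when the proposers before it have total size below $\eta|B|$. This is a prefix sum.

For the other measures, form a graph on the proposers by keeping the current edges whose endpoints have the same target. Line 3 computes the greedy independent set of this graph. The graph does not depend on the priorities, so by [8] this takes $O(\log n)$ steps with high probability.

*Contraction.* For average- and complete-linkage, relabel the endpoints of each edge and discard loops. Then combine parallel edges by adding their total weights or by taking their minimum, respectively.

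For WPGMA-linkage the result depends on the merge order, so we must follow it. Call the accepted clusters *followers* of their targets, and call all other clusters *centers*. Let $t(A)$ be the priority of a follower $A$.

The *fold* of a nonempty list starts with its first entry and repeatedly averages the running value with the next entry. Undefined entries are skipped, and the fold of an empty list is undefined. A fold is a composition of affine maps, so it is a prefix computation.

Let $A$ be a follower and $B$ a center other than its target. Just before $A$ is absorbed, its similarity to the cluster of $B$ is the fold of the following list:

- first $\mathcal W(A,B)$;
- then $\mathcal W(A,C)$ for the followers $C$ of $B$ with $t(C)<t(A)$, in priority order.

Call this value $y(A,B)$. The final similarity between the clusters of two centers $B$ and $B'$ is the fold of a second list:

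- first $\mathcal W(B,B')$;
- then all $y(A,B')$ with $A$ a follower of $B$, and all $y(A,B)$ with $A$ a follower of $B'$, ordered together by $t(A)$.

Both statements follow by applying the collision rule at each merge. An edge between two followers enters only the list of the later one. Each old edge and each value $y$ is thus used at most once, and both stages take $O(1)$ steps. ∎

### A.2 Hardness for Unrestricted Weights

*Proof of Theorem 3.*

**Complete- and WPGMA-linkage.** Let $H$ be a graph on $\{1,\dots,N\}$, and let $I$ be its greedy independent set in this order. Deciding membership in $I$ is P-complete [7].

Put $\omega_i=4^{N+2-i}\ge16$ and $K=2N+2$. Create a root $r$, vertices $v_i$, and vertices $u_{i,k}$ for $1\le k\le K$, with the following edges:

- $rv_i$, of weight $\omega_i$;
- $v_iu_{i,k}$, of weight $\frac34\omega_i$;
- $ru_{i,k}$, of weight $1$;
- $v_iv_j$ for each $ij\in E(H)$, of weight $1$.

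Let $R$ be the cluster containing $r$. We show that every $\epsilon$-close execution passes through stages $1,\dots,N$, with the following invariant before stage $i$.

1. For $j\ge i$, the vertices $v_j$ and $u_{j,k}$ are singletons. The edges among them, and the edges $Ru_{j,k}$, have their original weights.
2. For $j\ge i$, the edge $Rv_j$ has similarity $\omega_j$ if $j$ has no neighbor in $I\cap\{1,\dots,i-1\}$. Otherwise its similarity is at most $(\omega_j+1)/2$.
3. Every other edge has similarity at most $2$.

Edges belonging to later stages have similarity at most $\omega_i/4$. Every permitted merge has similarity above $0.8\,\mathcal W_{\max}$.

Suppose $i\in I$. Then $\mathcal W_{\max}=\omega_i$, and the only permitted merge is $Rv_i$. For each later neighbor $j$ of $i$, the edge $Rv_j$ collides with an edge of weight $1$, as the invariant requires. Under complete-linkage, the edges $Ru_{i,k}$ now have similarity $1$. Under WPGMA-linkage, they have similarity above $\frac38\omega_i$. Since $0.8\cdot\frac38>\frac14$, all the $u_{i,k}$ are absorbed next, which changes no other edge.

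Suppose $i\notin I$. Then $\mathcal W_{\max}=\frac34\omega_i$, while $Rv_i$ has similarity below $0.6\,\omega_i$. So $v_i$ must absorb all the $u_{i,k}$. Each of these merges makes its edge to $R$ collide with an edge of weight $1$. That edge ends with similarity at most $1+\omega_i/2^K\le2$.

The invariant is restored in both cases. Thus $i\notin I$ exactly when the sibling of the leaf $v_i$ in the dendrogram is one of the leaves $u_{i,k}$.

**Average-linkage.** Let $H$ have edges $e_1,\dots,e_M$. Deciding membership in the greedy matching for this order is CC-hard [12].

For each vertex $v$ of $H$, create a path $v^1,\bar v^1,v^2,\bar v^2,\dots,v^M$. Give $v^t\bar v^t$ rank $3t+1$ and $\bar v^tv^{t+1}$ rank $3t+2$. If $e_t=uv$, add the edge $u^tv^t$ with rank $3t$. An edge of rank $j$ gets weight $\beta^j$, where $\beta=10/11<1-\epsilon$.

This graph is triangle-free and has maximum degree at most $3$. The ranks at any vertex are distinct and differ by at most $2$. Let $\mathcal M$ be its greedy matching by rank.

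If $v^t$ is free after rank $3t$, it is matched to $\bar v^t$, which leaves $v^{t+1}$ free. Otherwise $\bar v^t$ is matched to $v^{t+1}$. By induction, $u^tv^t\in\mathcal M$ exactly when $e_t$ belongs to the greedy matching of $H$.

We claim that in every $\epsilon$-close execution, the endpoints of each edge of $\mathcal M$ first merge with each other. Consider the earliest violation. In it, a singleton $a$, with $ab\in\mathcal M$ of rank $j$, merges with a cluster $X\ne\{b\}$. By minimality $b$ is still a singleton, so $\mathcal W_{\max}\ge\beta^j$. There are three cases.

- **$|X|\ge2$.** Let $X$ contain $k\le3$ neighbors of $a$. They are pairwise nonadjacent and $X$ is connected, so $|X|\ge k+1$. The merge has similarity at most $\frac34\beta^{j-2}<\beta^{j+1}$.
- **$X=\{c\}$, and $ac$ has rank above $j$.** The merge has similarity at most $\beta^{j+1}$.
- **$X=\{c\}$, and $ac$ has rank $j'<j$.** The greedy matching skipped $ac$ while $a$ was free, so $c$ is matched by an edge of rank below $j'$. By minimality, both endpoints of that edge are still singletons. Hence $\mathcal W_{\max}\ge\beta^{j'-1}$.

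In each case the merge has similarity at most $\beta\,\mathcal W_{\max}$, a contradiction. Since $\mathcal M$ is maximal, its edges are exactly the pairs of sibling leaves in the dendrogram.

Both constructions are computable in NC, and in both the answer is read from the sibling of one leaf. ∎
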